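# A Short Proof of the Gaussian Limit of Monte Carlo Dropout in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sicking et al. (2020) state that a wide neural network whose Gaussian parameters are drawn once and then fixed has asymptotically Gaussian, uncorrelated pre-activations under Monte Carlo (MC) dropout. We give a short, self-contained proof that rests on Taylor's formula and a counting argument and uses no central limit theorem. It treats all layers jointly, identifies the limiting variances, and allows any polynomially bounded activation function. Convergence holds in probability over the parameters for arbitrary widths, and almost surely under a mild condition that covers all strictly increasing and all proportional widths. A counterexample shows that the almost sure statement is false if no such condition is imposed.

## 1. Introduction

MC dropout (Gal & Ghahramani, 2016) estimates the uncertainty of a neural network (NN) by evaluating it repeatedly with random neurons switched off. The parameters are the same in every forward pass. The resulting distribution is therefore not described by the classical Gaussian limits of wide NNs (Neal, 1996; Lee et al., 2018; Matthews et al., 2018), which are distributions over the parameters.

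The limit over the dropout masks is the subject of Theorem 1 of Sicking et al. (2020). Their proof, the only one we know of, takes seven lemmas and three corollaries. It replaces the dependent summands of a pre-activation by independent ones through an expansion of characteristic functions, verifies Lyapunov's condition, and treats the covariances separately.

In this paper we (i) prove the theorem from three short lemmas, none of which has to control the dependence between neurons at fixed parameters (Sec. 2). We then (ii) show that the two points at which our formulation is more explicit than the original, centering and the mode of convergence, cannot be dropped (Sec. 3).

## 2. Theoretical Analysis of Networks with Fixed Random Parameters

Fix a number $k$ of hidden layers and an input $x\in\mathbb R^d$. Put $h_0=d$, $g^{(0)}=x$, and

$$
f^{(\nu)}_i=\frac1{\sqrt{h_{\nu-1}}}\sum_{j=1}^{h_{\nu-1}}w^{(\nu)}_{ij}g^{(\nu-1)}_j+b^{(\nu)}_i,\qquad g^{(\nu)}_i=z^{(\nu)}_i\,\phi\big(f^{(\nu)}_i\big), \tag{1}
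$$

with output $f^{(k+1)}$. The parameters $w^{(\nu)}_{ij},b^{(\nu)}_i$, $i,j\in\mathbb N$, are independent standard Gaussians, drawn once for all widths. The masks $z_i^{(\nu)}$ are independent Bernoulli variables with keep rate $q$, independent of the parameters. We write $\mathbf E_Z$ for the average over the masks alone. Eq. (1) defines $f_i^{(\nu)}$ for every $i\in\mathbb N$, but only the first $h_\nu$ neurons feed the next layer.

The widths $h_\nu=h_\nu(n)$ depend on a control parameter $n$, and we assume

$$h=h(n):=\min_{1\le\nu\le k}h_\nu(n)\to\infty .$$

The activation $\phi$ is Borel measurable and polynomially bounded. This includes the Lipschitz activations of Sicking et al. As in their proof, we study the centered pre-activations

$$X^{(\nu)}_i=f^{(\nu)}_i-\mathbf E_Zf^{(\nu)}_i .$$

The limiting variances come from the mean-field recursion for dropout of Schoenholz et al. (2017). Let $a_0=c_0=\|x\|^2/d$ and

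$$
S_\nu=\begin{pmatrix}1+a_\nu&1+c_\nu\\1+c_\nu&1+a_\nu\end{pmatrix},\qquad
a_{\nu+1}=q\,\mathbf E\,\phi(\xi)^2,\qquad c_{\nu+1}=q^2\,\mathbf E\,\phi(\xi)\phi(\xi'), \tag{2}
$$

where $(\xi,\xi')\sim\mathcal N(0,S_\nu)$. Set $\sigma_\nu^2=a_{\nu-1}-c_{\nu-1}$.

**Theorem 1.** *As $n\to\infty$, the law over the masks of $(X_i^{(\nu)})_{2\le\nu\le k+1,\ i\in\mathbb N}$ converges weakly, in the product topology, to the law of independent variables with distributions $\mathcal N(0,\sigma_\nu^2)$. Moreover, $\operatorname{Cov}_Z(f_i^{(\nu)},f_j^{(\nu)})\to\sigma_\nu^2\delta_{ij}$. Both statements hold*

*(a) in probability over the parameters, for all width functions;*

*(b) for almost every fixed set of parameters, if the set of architectures $\mathcal A=\{(h_1(n),\dots,h_k(n)):n\in\mathbb N\}$ satisfies*

$$\sum_{(h_1,\dots,h_k)\in\mathcal A}\big(\min_\nu h_\nu\big)^{-m}<\infty\quad\text{for some }m\in\mathbb N. \tag{3}$$

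Condition (3) holds if eventually $h(n)\ge n^\varepsilon$ for some $\varepsilon>0$. In particular it holds for all strictly increasing width functions, the setting of Matthews et al. (2018), whatever their relative rates. It also holds for arbitrarily slow growth if eventually $\max_\nu h_\nu\le h^B$ for some $B$, since at most $h^{Bk}$ such architectures have minimal width $h$.

The proof is in Appendix A. Its idea is as follows. The $2m$-th power of a dropout average is an average over $2m$ forward passes with shared parameters. Given the earlier layers, the centered pre-activations of these passes are exactly Gaussian, with a covariance within about $h^{-1/2}$ of $\sigma_\nu^2I$. Changing fewer than $m$ entries of $\sigma_\nu^2I$ leaves some pass independent of all others. For a test function of mean zero, all Taylor coefficients of order below $m$ therefore vanish, and the $2m$-th moment is of order $h^{-m/2}$.

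Several ingredients come from earlier work. The use of independent copies to study a conditional law goes back to Hoeffding (1952). Diaconis & Freedman (1984) showed that concentration of norms and inner products makes most projections Gaussian; see also Dümbgen & Zerial (2011) and Wee & Tatikonda (2023). Closest to our Lemma 1 are the limit theorems for cavity fields in spin glasses of Talagrand (2011, Theorem 1.7.11) and Chen (2013), from which we take the idea of $2m$ copies and vanishing derivatives. They use smooth test functions, interpolation and repeated integration by parts, and obtain a sharper exponent. For our purposes the counting argument replaces these computations. Taylor expansions in a Gram matrix appear in Leeb (2013). Lemmas 2 and 3 are elementary counterparts of estimates of Hanin (2022) for NNs without dropout. We use none of these results in the proof.

## 3. Delimiting the Statement – Centering and Unbalanced Widths

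The wording of the theorem in Sicking et al. does not mention centering, although their proof centers the pre-activations. It also leaves open for which fixed parameters the limit holds. Their appendix speaks of almost all parameters, for arbitrary diverging widths. Its Chebyshev bounds concern one $n$ at a time, however, which corresponds to part (a) of Theorem 1. A linear network shows that the stronger readings fail.

**Proposition 1.** *Let $k=2$, $\phi(s)=s$, $q=1/2$, $x=0$ and $h_1(n)=n$.*

*(a) For almost all parameters, the uncentered $f_1^{(2)}$ does not converge in distribution over the masks.*

*(b) There is a nondecreasing width function with $h_2(n)\le n$ and $h_2(n)\to\infty$ such that, for almost all parameters, $X_1^{(3)}$ does not converge in distribution over the masks. No other centering and scaling gives a nondegenerate Gaussian limit.*

The dropout means in the second layer are normalized random walks, and on rare occasions one of them is very large. If the second layer is still narrow at that moment, a single mask determines the output. The proof is in Appendix B and is not needed for Theorem 1.

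## 4. Discussion

The Gaussian limit of MC dropout follows from one Taylor bound, used at first order to pass from layer to layer and at order $m$ to handle fixed parameters.

A proof could also be assembled from the literature, by adapting a law of large numbers for wide NNs (Hanin, 2023) to dropout and then applying a projection theorem of Diaconis–Freedman type. This gives convergence in probability for one layer. Almost sure convergence needs a further ingredient, such as concentration of measure (cf. Meckes, 2012). Here Lemma 1 supplies the projection theorem, the concentration, the covariances and the independence between layers at once. We have not tried to find the weakest possible condition in place of (3).

## A. Gaussian Limit for Fixed Random Parameters

If $q\in\{0,1\}$ or $\phi=0$ almost everywhere, then almost surely all $X_i^{(\nu)}$ vanish, and so do all $\sigma_\nu$. We exclude these trivial cases. For $\nu\ge1$, Eq. (2) and the Cauchy–Schwarz inequality then give $a_\nu>0$ and $|c_\nu|\le qa_\nu<a_\nu$. Hence

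$$\sigma_{\nu+1}^2>0\quad\text{and}\quad S_\nu\text{ is positive definite}\qquad(\nu\ge1). \tag{4}$$

We write $Y=\mathcal O(h^{-\beta})$ if $\|Y\|_p\le C_ph^{-\beta}$ for every $1\le p<\infty$. The norm is taken over parameters and masks, and $C_p$ does not depend on the widths. By Jensen's inequality, averaging over masks preserves such a bound.

A *pass* is a copy of (1) with the same parameters and its own independent masks. Let $\mathcal F_\nu$ be the $\sigma$-algebra generated by the parameters and the masks, in all passes, of layers $1,\dots,\nu$. Put

$$u^{(\nu)}=h_\nu^{-1/2}\big(g^{(\nu)}_j\big)_{j\le h_\nu},\qquad v^{(\nu)}=u^{(\nu)}-\mathbf E_Zu^{(\nu)} .$$

Both vectors are $\mathcal F_\nu$-measurable, and

$$f_i^{(\nu)}=\langle w_i^{(\nu)},u^{(\nu-1)}\rangle+b_i^{(\nu)},\qquad X_i^{(\nu)}=\langle w_i^{(\nu)},v^{(\nu-1)}\rangle, \tag{5}$$

where the rows $w_i^{(\nu)}$ and the biases $b_i^{(\nu)}$ are independent of $\mathcal F_{\nu-1}$.

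We begin with the main estimate. It uses Lemmas 2 and 3, which are proved independently of it in Secs. A.1 and A.2.

**Lemma 1.** *Fix $2\le\nu\le k+1$ and $M\in\mathbb N$, and write $X=(X_i^{(\nu)})_{i\le M}$. Let $\chi:\mathbb R^M\to\mathbb R$ be measurable and polynomially bounded, with mean zero under $\mathcal N(0,\sigma_\nu^2I_M)$. Let $A$ be a measurable function of the parameters and masks of layers $1,\dots,\nu-1$ with $|A|\le1$. Then*

$$D:=\mathbf E_Z\{A\,\chi(X)\}=\mathcal O(h^{-1/4}).$$

*Proof.* Fix $m\ge1$ and take $2m$ passes. Denote their copies of $A$, $X$ and $v^{(\nu-1)}$ by $A^r$, $X^r$ and $v^r$. By (5), given $\mathcal F_{\nu-1}$ the vector $(X^1,\dots,X^{2m})$ is centered Gaussian with covariance

$$\Sigma_{(r,i),(s,j)}=\delta_{ij}\langle v^r,v^s\rangle .$$

Lemma 2 gives $\Sigma=\sigma_\nu^2I+\mathcal O(h^{-1/2})$.

Define $H(S)=\mathbf E\prod_{r=1}^{2m}\chi(\xi^r)$, where $(\xi^1,\dots,\xi^{2m})\sim\mathcal N(0,S)$ has blocks $\xi^r\in\mathbb R^M$. Since the passes are i.i.d. given the parameters,

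$$\mathbf E\,D^{2m}=\mathbf E\prod_{r=1}^{2m}A^r\chi(X^r)=\mathbf E\Big\{H(\Sigma)\prod_{r=1}^{2m}A^r\Big\}\le\mathbf E\,|H(\Sigma)| .$$

Suppose a covariance matrix $S$ differs from $\sigma_\nu^2I$ in fewer than $m$ entries on or above the diagonal. Each entry involves at most two blocks, so some block $\xi^r$ is not involved. This block has law $\mathcal N(0,\sigma_\nu^2I_M)$ and is independent of the others, and therefore $H(S)=0$.

A partial derivative of order less than $m$ varies fewer than $m$ entries. Thus $H$ and all these derivatives vanish at $\sigma_\nu^2I$. By (4) and Lemma 3, $\mathbf E|H(\Sigma)|\le Ch^{-m/2}$. Hence $\|D\|_{2m}\le C'h^{-1/4}$, and $m$ was arbitrary. ∎

*Proof of Theorem 1.* Fix $M$ and rational numbers $t_i^{(\nu)}$. Let $J_\nu$ be the indicator of the event that $X_i^{(\nu)}\le t_i^{(\nu)}$ for all $i\le M$. Let $\gamma_\nu$ be the probability of the same orthant under $\mathcal N(0,\sigma_\nu^2I_M)$. With layer indices running from $2$ to $k+1$, telescoping and Lemma 1 give

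$$
\mathbf E_Z\prod_\nu J_\nu-\prod_\nu\gamma_\nu
=\sum_\nu\mathbf E_Z\Big\{(J_\nu-\gamma_\nu)\prod_{\mu<\nu}J_\mu\Big\}\prod_{\mu>\nu}\gamma_\mu=\mathcal O(h^{-1/4}). \tag{6}
$$

Lemma 1 with $A=1$ and $\chi(y)=y_iy_j-\sigma_\nu^2\delta_{ij}$ gives

$$\operatorname{Cov}_Z\big(f_i^{(\nu)},f_j^{(\nu)}\big)-\sigma_\nu^2\delta_{ij}=\mathcal O(h^{-1/4}). \tag{7}$$

Let $\Delta$ be one of the countably many left-hand sides of (6) and (7). It depends on $n$ only through the architecture, and $\mathbf E\Delta^{4m}\le Ch^{-m}$. Under (3), the sum of $\Delta^{4m}$ over $\mathcal A$ has finite expectation and is therefore almost surely finite. Each architecture occurs for only finitely many $n$, so $\Delta\to0$ almost surely.

Outside a single null set, the covariances thus converge, and all finite-dimensional distribution functions converge at rational points. The latter implies weak convergence of all finite-dimensional marginals, which on a countable product of lines is equivalent to weak convergence (Billingsley, 1968, p. 19). This proves (b).

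For arbitrary widths, every subsequence has a further subsequence $(n_l)$ with $h(n_l)\ge l$, and (b) applies along it. This proves (a). ∎

### A.1. Limiting Inner Products in Layer $\nu$

We use the standard moment bound for averages. If $Y_1,\dots,Y_N$ are independent and centered conditionally on some $\sigma$-algebra, then

$$\Big\|\frac1N\sum_{j=1}^NY_j\Big\|_{2m}\le\frac m{\sqrt N}\max_j\|Y_j\|_{2m}. \tag{8}$$

Indeed, in the expansion of $\mathbf E(\sum_jY_j)^{2m}$ every term in which some index occurs exactly once vanishes. The other terms contain at most $m$ distinct indices, so there are at most $N^mm^{2m}$ of them. Hölder's inequality bounds each by $\max_j\|Y_j\|_{2m}^{2m}$.

**Lemma 2.** *Let $0\le\nu\le k$, and let $u^r,v^r$ be the copies of $u^{(\nu)},v^{(\nu)}$ in pass $r$. Up to errors $\mathcal O(h^{-1/2})$,*

$$\|u^r\|^2=a_\nu,\qquad\langle u^r,u^s\rangle=c_\nu\quad(r\ne s),\qquad\langle v^r,v^s\rangle=(a_\nu-c_\nu)\,\delta_{rs}.$$

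*Proof.* We prove the first two claims by induction. They are exact for $\nu=0$. Let $\nu\ge1$, and let $f_j,g_j$ and $f_j',g_j'$ belong to layer $\nu$ of two different passes.

By (5), given $\mathcal F_{\nu-1}$ the pairs $(f_j,f_j')$ are i.i.d. centered Gaussian and independent of the masks of layer $\nu$. By the induction hypothesis their covariance is $\Sigma=S_{\nu-1}+\mathcal O(h^{-1/2})$. In particular $f_j$, and hence $g_j$, is $\mathcal O(1)$ uniformly in $j$. Now (8) gives

$$\frac1{h_\nu}\sum_{j\le h_\nu}g_jg_j'=\mathbf E\{g_1g_1'\mid\mathcal F_{\nu-1}\}+\mathcal O(h^{-1/2})=H(\Sigma)+\mathcal O(h^{-1/2}),$$

where $H(S)=q^2\,\mathbf E\,\phi(\xi)\phi(\xi')$ for $(\xi,\xi')\sim\mathcal N(0,S)$. By definition $H(S_{\nu-1})=c_\nu$. For $\nu=1$ we have $\Sigma=S_0$ exactly. For $\nu\ge2$, (4) and Lemma 3 with $m=1$ give $H(\Sigma)=c_\nu+\mathcal O(h^{-1/2})$. This proves the second claim. The first follows in the same way, with $g_j^2$ in place of $g_jg_j'$ and $H(S)=q\,\mathbf E\,\phi(\xi)^2$.

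For the third claim, take two further passes $u',u''$ and let $\mathbf E'$ average over their masks. Then

$$\langle v^r,v^s\rangle=\mathbf E'\langle u^r-u',\,u^s-u''\rangle=\langle u^r,u^s\rangle-c_\nu-c_\nu+c_\nu+\mathcal O(h^{-1/2}).\qquad∎$$

*Remark.* Sicking et al. divide $\sum_{i\le M}t_iX_i^{(\nu+1)}$ by $s_n$, where

$$s_n^2=\frac1{h_\nu}\sum_{j\le h_\nu}\Big(\sum_{i\le M}t_iw_{ij}^{(\nu+1)}\Big)^2\operatorname{Var}_Z\,g_j^{(\nu)} .$$

By (8), applied conditionally on $\mathcal F_\nu$, and by Lemma 2, $s_n^2=\|t\|^2\sigma_{\nu+1}^2+\mathcal O(h^{-1/2})$. For $t\neq0$ their normalized sums therefore tend to $\mathcal N(0,1)$ in both senses of Theorem 1. Their assumption that $s_n$ does not tend to zero follows from (4).

### A.2. Taylor Bound for Gaussian Averages

We use the entries on and above the diagonal as coordinates of a symmetric matrix.

**Lemma 3.** *Let $F:\mathbb R^N\to\mathbb R$ be measurable and polynomially bounded, let $H(S)=\mathbf EF(\xi)$ for $\xi\sim\mathcal N(0,S)$, and let $S_*$ be positive definite. Then $H$ is smooth near $S_*$. If its partial derivatives of orders $1,\dots,m-1$ vanish at $S_*$ (no condition for $m=1$), then every random covariance matrix $\Sigma=S_*+\mathcal O(h^{-1/2})$ satisfies*

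$$H(\Sigma)=H(S_*)+\mathcal O(h^{-m/2}).$$

*Proof.* Choose a closed ball of positive definite matrices around $S_*$. On this ball, each derivative of the Gaussian density with respect to $S$ is the density times a polynomial in $\xi$ with bounded coefficients. It is thus bounded by $Ce^{-\varepsilon\|\xi\|^2}$ for some $\varepsilon>0$. We may differentiate under the integral, so $H$ is smooth there.

Put $\delta=\|S-S_*\|$. Inside the ball, Taylor's formula gives $|H(S)-H(S_*)|\le C\delta^m$. Outside the ball $\delta$ is bounded below, and writing $\xi=S^{1/2}\eta$ with $\eta$ standard Gaussian shows that $|H(S)|\le C(1+\|S\|)^K$ for some $K\ge0$. For all covariance matrices $S$ we therefore have

$$|H(S)-H(S_*)|\le C\big(\delta^m+\delta^{m+K}\big).$$

Substitute $S=\Sigma$ and take $L^p$ norms. ∎

## B. On Centering and Unbalanced Widths

*Proof of Proposition 1.* Here $f_j^{(1)}=b_j^{(1)}$. The mean and variance of $f_i^{(2)}$ over the masks are

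$$\mu_i(n)=b_i^{(2)}+\frac1{2\sqrt n}\sum_{j\le n}w_{ij}^{(2)}b_j^{(1)},\qquad V_i(n)=\frac1{4n}\sum_{j\le n}\big(w_{ij}^{(2)}b_j^{(1)}\big)^2 .$$

By the strong law of large numbers, $V_i(n)\to1/4$ almost surely.

Fix $r\in\mathbb N$. The vectors $(w_{ij}^{(2)}b_j^{(1)})_{i\le r}$, $j\in\mathbb N$, are i.i.d. and centered, with identity covariance. Let $T_n$ be their $n$-th partial sum divided by $\sqrt n$. For every open ball $U\subset\mathbb R^r$, the central limit theorem gives

$$\mathbf P(T_n\in U\text{ infinitely often})\ge\lim_n\mathbf P(T_n\in U)>0 .$$

The event on the left is invariant under finite permutations of the i.i.d. summands. By the Hewitt–Savage zero–one law it has probability one. Taking all rational balls, we see that almost surely $T_n$, and hence $(\mu_i(n))_{i\le r}$, enters every nonempty open set infinitely often.

(a) Almost surely $\mu_1(n)$ is unbounded while $V_1(n)$ is bounded. The laws of $f_1^{(2)}$ over the masks are therefore not tight.

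(b) Call $n$ *$r$-exceptional* if

$$\mu_1(n)>r^2,\qquad|\mu_i(n)|<1\quad(2\le i\le r),\qquad V_i(n)<1\quad(1\le i\le r).$$

For each $r$ there are almost surely infinitely many such $n$. We can thus choose deterministic $1=n_1<n_2<\dots$ such that $[n_r,n_{r+1})$ contains an $r$-exceptional $n$ with probability at least $1-2^{-r}$. Set $h_2(n)=r$ on this interval. Then $h_2$ is nondecreasing, diverges, and satisfies $h_2(n)\le n$.

By the Borel–Cantelli lemma, almost surely the $r$-th interval contains an $r$-exceptional $n$ for all large $r$. At such an $n$,

$$
\frac{\sqrt r}{\mu_1}\big(f_1^{(3)}-b_1^{(3)}\big)-w_{11}^{(3)}z_1^{(2)}
=\frac1{\mu_1}\Big(w_{11}^{(3)}z_1^{(2)}\big(f_1^{(2)}-\mu_1\big)+\sum_{i=2}^rw_{1i}^{(3)}z_i^{(2)}f_i^{(2)}\Big).
$$

The $L^2$ norm over the masks of the right-hand side is at most $\sqrt2\,r^{-2}\sum_{i\le r}|w_{1i}^{(3)}|$, which tends to zero almost surely. Along this subsequence, $(\sqrt r/\mu_1)X_1^{(3)}$ therefore converges in distribution to $w_{11}^{(3)}(z_1^{(2)}-\tfrac12)$. This limit has a two-point law, because $w_{11}^{(3)}\ne0$ almost surely. Since $\sqrt r/\mu_1\to0$, the laws of $X_1^{(3)}$ are not tight.

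Finally, two nondegenerate limits of affine normalizations of the same sequence are affine images of each other (convergence of types; Billingsley, 1995, Theorem 14.2). Hence no normalization has a nondegenerate Gaussian limit. ∎
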